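\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Np}{\mathcal N^+}
\newcommand{\Nm}{\mathcal N^-}
\newcommand{\Nt}{\widetilde{\mathcal N}}
\newcommand{\T}{\mathcal T}

\title{Identifying level-1 species networks from gene tree quartets:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ba\~nos proved that, under the network multi-species coalescent model with generic parameters, the orderings of the quartet concordance factors determine a level-1 species network up to its root, its cycles of sizes 2 and 3, and the hybrid nodes of its 4-cycles. We give a short, self-contained proof. It rests on two computations in the rooted network, one at a cut edge and one at a cycle. No induced network is formed, and small cycles need no analysis.
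\end{abstract}

\section{Introduction}

Gene trees can disagree with one another because species hybridize, and also because of incomplete lineage sorting. The network multi-species coalescent model \cite{MK,YDN} describes both effects. Sol\'is-Lemus and An\'e \cite{SLA} proposed to infer a species network under this model from its \emph{concordance factors}, the probabilities of the three unrooted gene trees on each set of four taxa. Such a method can recover only the features of the network that these probabilities determine. For level-1 networks, Ba\~nos \cite{B} showed that these features generically include all cycles of size at least 4, the way they are joined, and the hybrid nodes of cycles of size at least 5. It is enough to know how the three concordance factors of each four taxa are ordered.

The proof in \cite{B} works with the networks induced on four taxa. It shows that inducing commutes with unrooting, sorts the cycles of a four-taxon network into six types, and proves five reduction formulas to remove them. From these it deduces that the root position is irrelevant, and finds the possible concordance factors for each shape. The full network is then assembled by induction on its cycles.

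Later work gives other routes through parts of this argument. NANUQ \cite{ABR} takes the four-taxon analysis from \cite{B} and rebuilds the network through circular split systems. Allman, Ba\~nos, Mitchell and Rhodes \cite{ABMR} identify the tree of blobs of a network of any level, using a theorem on four-taxon networks and an iterated inference rule. Rhodes, Ba\~nos, Xu and An\'e \cite{RBXA} identify circular orders around outer-labeled planar blobs, assuming for the present model that there are no anomalous quartets. Huber et al.\ \cite{H} and Frohn et al.\ \cite{F} treat the combinatorial problem in which the four-taxon networks, or the quartets they display, are given. All of these arguments pass through induced networks.

Here we prove the full theorem of \cite{B}, Theorem~\ref{thm:main} below, without them. Any four taxa are either separated two against two by a cut edge of the \emph{whole} network, or attached to four different nodes of one of its cycles. In each case we run the coalescent on part of the network and then stop. Either the gene quartet has been decided, or some lineages are waiting at a common node: two in the first case, three in the second. Symmetry between these lineages then gives all we need, whatever the rest of the network looks like. The reconstruction is also direct, with no induction. Apart from basic properties of the model, the only phylogenetic result we quote is that a tree is determined by its splits.

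Several ideas are borrowed. Exchangeability of lineages is used in \cite{B}, and Lemma~\ref{lem:cut} is the cut edge argument from the proof of \cite[Theorem~1]{ABMR}. The formulas of Lemma~\ref{lem:cycle} are known from \cite{ADR,SLA,B}; our contribution there is the direct derivation. Lemma~\ref{lem:split} is an analogue for concordance factors of a split criterion of \cite{H} (see also \cite[Lemma~1]{F}), with a short proof for the level-1 case. Finding the tree of blobs first and resolving its nodes afterwards is the plan of \cite{RBXA,ABRW}. The tests that we use for the hybrid node and the circular order come from \cite{B}.

Sections~\ref{sec:net} and~\ref{sec:structure} set up the networks, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:compute} contains the two computations, and Section~\ref{sec:generic} deals with genericity. The theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:further} adds two remarks.

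\section{Phylogenetic networks}\label{sec:net}

\subsection{Rooted networks}

Throughout, $X$ is a finite set of taxa. We assume $|X|\ge4$, as otherwise there is nothing to identify.

\begin{definition}
A \textbf{rooted network} $\Np$ on $X$ is a finite directed acyclic graph, possibly with parallel edges, whose nodes have the following (indegree, outdegree): one \textbf{root} $(0,2)$, \textbf{tree nodes} $(1,2)$, \textbf{hybrid nodes} $(2,1)$, and \textbf{leaves} $(1,0)$. The leaves are labeled bijectively by $X$. The edges entering hybrid nodes are \textbf{hybrid edges}.

The network is \textbf{metric} if each edge $f$ has a length $\lambda(f)>0$, and the two edges entering each hybrid node carry probabilities $\gamma$ and $1-\gamma$, where $\gamma\in(0,1)$ depends on the node.
\end{definition}

A statement holds for \emph{generic parameters} if, for each fixed $\Np$, it holds for all lengths and probabilities outside a set of Lebesgue measure zero.

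A node or edge is \emph{below} a node $u$ if it lies on a directed path starting at $u$. It is below an edge if it is below the child of that edge. \emph{Cycles} and \emph{cut edges} are those of the underlying undirected graph, and a $k$-cycle is a cycle with $k$ edges. The network is \emph{level-1} if no two cycles have a common edge. From now on $\Np$ is level-1.

\subsection{Unrooted networks}

To \emph{suppress} a node of degree two is to join its two edges into one, keeping the direction of a hybrid edge. To \emph{contract} a cycle is to shrink it to a single node.

\begin{definition}\label{def:unrooted}
Let $m$ be the lowest node that lies on every directed path from the root to a leaf. The \textbf{unrooted network} $\Nm$ is obtained by keeping the part of $\Np$ below $m$, forgetting the directions of non-hybrid edges, and suppressing $m$.

The network $\Nt$ is obtained from the topology of $\Nm$ by contracting all 2- and 3-cycles, suppressing the resulting nodes of degree two, and forgetting the directions of the hybrid edges in 4-cycles.
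\end{definition}

\section{Structure of level-1 networks}\label{sec:structure}

The first lemma is standard (see \cite{RV}); we include its proof.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(i)] A cut edge $f$ of $\Np$ separates the nodes below $f$ from all other nodes.
\item[(ii)] Distinct cycles have no common node. Each cycle $C$ consists of two directed paths from a node $t$, its \textbf{top}, to a node $v$, its only hybrid node. At each node $u\ne t$ of $C$, the edge not in $C$ is a cut edge directed away from $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A directed path from the root to the parent of $f$ avoids $f$, so the root is on the parent's side. Nodes on the child's side are therefore reached from the root only through $f$, and lie below $f$. Conversely, a directed path starting at the child avoids $f$ and stays on that side.

(ii) Degrees are at most three, so two cycles with a common node have a common edge and are equal. Given a hybrid node $v$, take directed paths from the root to $v$ through its two hybrid edges. From their last common node before $v$ onward, they form a cycle $C_v$ whose only sink is $v$. Now any cycle $C$ has a sink, by acyclicity, and so contains a hybrid node. For every hybrid node $v$ on $C$ we have $C=C_v$, so there is just one. It follows that all edges entering a node $u\neq t$ of $C$ lie in $C$. The third edge at $u$ thus points away from $u$, and it is on no cycle because cycles are disjoint.
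\end{proof}

Deleting the edges of $C$ therefore leaves one component for each node $u$ of $C$. The taxa in this component are \emph{attached at $u$}, and form a \emph{block} of $C$. For $u\ne t$ they are the taxa below the cut edge leaving $u$, so the block is nonempty. The block at $t$ consists of the taxa not below $t$, and may be empty. The block at $v$ is the \emph{hybrid block}.

\begin{definition}
The \textbf{tree of blobs} $\T$ is obtained from $\Nt$ by contracting all its cycles.
\end{definition}

The tree $\T$ has leaf set $X$ and no node of degree two. Each of its edges induces a bipartition of $X$, called a \emph{split} of $\T$. The \emph{branches} at a node $w$ are the components of $\T-w$.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(i)] Each split of $\T$ is induced by a cut edge of $\Np$.
\item[(ii)] Each node of $\T$ of degree $k\ge4$ comes from a cycle of $\Np$, whose nonempty blocks are the taxon sets of the $k$ branches.
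\item[(iii)] $\Nt$ is determined by $\T$ together with, at each such node, the circular order of these blocks and, if $k\ge5$, the hybrid block.
\end{enumerate}
\end{lemma}

\begin{proof}
Every edge of $\Np$ lies on a directed path from the root to a leaf, and this path contains $m$. Hence the part discarded in forming $\Nm$ contains no taxon and meets the rest only at $m$. Discarding it, suppressing nodes and contracting cycles do not change how a surviving cut edge divides $X$. Nor do they change the nonempty blocks of a surviving cycle, their circular order, or its hybrid block. Finally, all internal nodes of $\Nt$ have degree three, so for $k\ge 4$ the nodes of degree $k$ in $\T$ are exactly the contracted $k$-cycles of $\Nt$. The data in (iii) specify how to expand them again.
\end{proof}

\section{The coalescent model and quartet concordance factors}\label{sec:model}

In the \emph{network multi-species coalescent} (NMSC) model, one gene lineage starts at each leaf of a metric network $\Np$ and moves toward the root. In an edge $f$, each pair of lineages present merges at rate 1 during a time $\lambda(f)$. At a hybrid node, each lineage independently chooses one of the two hybrid edges, with the given probabilities. Above the root, merging continues until one lineage is left. The mergers define a binary gene tree. Its restriction to four taxa is distributed as the result of the same process with only those four lineages, so we follow only four.

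\begin{definition}
For distinct taxa $a,b,c,d$, the \textbf{concordance factor} $CF_{ab|cd}$ is the probability that the unrooted gene tree on these taxa is the quartet $ab|cd$. We write
\[
CF_{abcd}=(CF_{ab|cd},\,CF_{ac|bd},\,CF_{ad|bc}).
\]
The \textbf{ordering} of $CF_{abcd}$ records which of $<$, $=$, $>$ holds between each two entries.
\end{definition}

The entries of $CF_{abcd}$ sum to 1 and are continuous in the parameters.

The process can be generated by \emph{running} the edges one at a time, in any order in which each edge comes after all edges below it. The lineages that leave an edge wait at its parent node. We are free to stop after any number of edges.

\begin{obs}\label{obs}
Stop the process on $a,b,c,d$ at some stage, and condition on its history.
\begin{enumerate}
\item[(i)] If the first merger has joined $a$ and $b$, the quartet is $ab|cd$.
\item[(ii)] If there has been no merger and $a,b$ wait at the same node, then $ac|bd$ and $ad|bc$ are equally likely.
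\item[(iii)] If there has been no merger and three lineages wait at the same node, each quartet has probability $1/3$.
\end{enumerate}
\end{obs}

Indeed, in (i) the taxa $a,b$ form a cherry of the gene tree. In (ii) the rest of the process is invariant under exchanging the labels $a$ and $b$, and this exchanges the two quartets. Applying (ii) to each pair among three lineages gives (iii).

\section{Computing concordance factors}\label{sec:compute}

\subsection{At a cut edge}

\begin{lemma}\label{lem:cut}
If a cut edge $f$ of $\Np$ separates $a,b$ from $c,d$, then
\[
CF_{ac|bd}=CF_{ad|bc}=\kappa\, e^{-\lambda(f)},
\]
where $\kappa$ does not depend on $\lambda(f)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:structure}(i) we may assume that $a,b$ are below $f$ and $c,d$ are not; the ancestry of $a$ and $b$ must then pass through $f$. Run the edges below $f$, then $f$, and stop. If $a$ and $b$ have merged, the quartet is $ab|cd$. They are still separate with probability $p\,e^{-\lambda(f)}$, where $p$ is the probability that they enter $f$ separately. In that case both wait at the parent of $f$, so $ac|bd$ and $ad|bc$ have the same conditional probability $p'$. Neither $p$ nor $p'$ involves $\lambda(f)$. Take $\kappa=pp'$.
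\end{proof}

\subsection{At a cycle}

Let $C$ be a cycle of $\Np$ with top $t$ and hybrid node $v$. For taxa $x,y$ attached at distinct nodes of the path $C-v$, let $\ell_{xy}>0$ be the distance between those nodes along this path.

\begin{lemma}\label{lem:cycle}
Let $a,b,c,d$ be attached at four distinct nodes of $C$, met in this order on a walk around $C$ that starts at $v$.
\begin{enumerate}
\item[(i)] If $a$ is not attached at $v$, then $CF_{ac|bd}=CF_{ad|bc}=\frac13e^{-\ell_{bc}}$.
\item[(ii)] If $a$ is attached at $v$, and $\gamma$ is the probability of the first edge of the walk, then
\begin{align*}
CF_{ab|cd}-CF_{ac|bd}&=\gamma\,(1-e^{-\ell_{bc}}),\\
CF_{ad|bc}-CF_{ac|bd}&=(1-\gamma)(1-e^{-\ell_{cd}}).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i) no lineage reaches $v$; put $P=C-v$. In case (ii) only the lineage of $a$ reaches $v$; condition on the hybrid edge it chooses, and let $P$ be $C$ with the other hybrid edge deleted. In both cases $P$ is a path containing $t$, with all edges directed away from $t$. List the four taxa as $x_1,x_2,x_3,x_4$ in their order along $P$, and put $\ell=\ell_{x_2x_3}$. We claim that
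\begin{equation}\label{eq:path}
\text{$x_1x_2|x_3x_4$ has probability $1-\tfrac23e^{-\ell}$, and each other quartet has probability $\tfrac13e^{-\ell}$.}
\end{equation}

The lineage of a taxon attached at $u\ne t$ reaches $u$ alone, and then follows $P$ up to $t$. At most one of the four taxa is attached at $t$, and its lineage uses no edge below $t$. So an edge of $P$ is used by exactly those taxa that are attached on its side away from $t$. In particular, the edges used by exactly two taxa are those between the nodes of $x_2$ and $x_3$. Their total length is $\ell$, and each is used by $\{x_1,x_2\}$ or by $\{x_3,x_4\}$ (Figure~\ref{fig}).

Run all edges below $t$, except the edges of $P$ used by three or four taxa, and stop. This order is allowed, because the set of users only grows as one moves along $P$ toward $t$. With probability $1-e^{-\ell}$ a merger has occurred, and then the quartet is $x_1x_2|x_3x_4$. Otherwise at least three lineages wait at one node: at the child of a lowest omitted edge if there is one, and at $t$ if there is none. Each quartet then has conditional probability $1/3$ by Observation~\ref{obs}(iii). This proves \eqref{eq:path}.

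In case (i) the order along $P$ is $a,b,c,d$. In case (ii) it is $a,b,c,d$ with probability $\gamma$ and $b,c,d,a$ with probability $1-\gamma$, and averaging \eqref{eq:path} gives the two formulas.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.6]
\draw (-2,1)--(0,3)--(2,1);
\draw[line width=2pt] (-1,2)--(0,3)--(1,2);
\draw[dashed] (-2,1)--(-2,0) node[below]{$x_1$};
\draw[dashed] (-1,2)--(-1,0) node[below]{$x_2$};
\draw[dashed] (1,2)--(1,0) node[below]{$x_3$};
\draw[dashed] (2,1)--(2,0) node[below]{$x_4$};
\draw[fill=white] (0,3) circle (.17);
\node at (0,3.6) {$t$};
\begin{scope}[xshift=9cm]
\draw (-3,1)--(0,4)--(1,3);
\draw[line width=2pt] (-2,2)--(-1,3);
\draw[dashed] (-3,1)--(-3,0) node[below]{$x_1$};
\draw[dashed] (-2,2)--(-2,0) node[below]{$x_2$};
\draw[dashed] (-1,3)--(-1,0) node[below]{$x_3$};
\draw[dashed] (1,3)--(1,0) node[below]{$x_4$};
\draw[fill=white] (-1,3) circle (.17);
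\node at (0,4.5) {$t$};
\end{scope}
\end{tikzpicture}
\caption{Two examples of the path $P$. The bold part has length $\ell$. If no merger occurs there, at least three lineages wait at the circled node. Each dashed line carries a single lineage and may pass through other cycles.}\label{fig}
\end{figure}

\section{Generic orderings and the Big Cycle property}\label{sec:generic}

As in \cite{B}, four taxa have the \emph{Big Cycle} ($BC$) property if their three concordance factors are pairwise different. This property can be read from the ordering.

\begin{proposition}\label{prop:generic}
For generic parameters, the following hold for all distinct taxa $a,b,c,d$.
\begin{enumerate}
\item[(a)] If an edge of $\T$ separates $a,b$ from $c,d$, then $CF_{ab|cd}\ne CF_{ac|bd}=CF_{ad|bc}$.
\item[(b)] Suppose $a,b,c,d$ lie in four different blocks of a cycle, in this circular order. They have the $BC$ property if and only if one of them is in the hybrid block. In that case $CF_{ac|bd}$ is the smallest of their concordance factors.
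\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:tree}(i) and~\ref{lem:cut}, and part (b) from Lemma~\ref{lem:cycle} after rotating the labels, provided that none of the finitely many equations
\begin{equation}\label{eq:bad}
\kappa\,e^{-\lambda(f)}=\tfrac13,
\qquad
\gamma\,(1-e^{-\ell_{bc}})=(1-\gamma)(1-e^{-\ell_{cd}})
\end{equation}
holds. When all other parameters are fixed, an equation of the first kind has at most one solution $\lambda(f)$, and one of the second kind has exactly one solution $\gamma$. By Fubini's theorem, each equation defines a set of measure zero.
\end{proof}

\section{Identifying the network}\label{sec:main}

We first recover the splits of $\T$.

\begin{lemma}\label{lem:split}
Assume (a) and (b) of Proposition~\ref{prop:generic}. A bipartition $A|B$ of $X$ with $|A|,|B|\ge2$ is a split of $\T$ if and only if
\begin{equation}\label{eq:split}
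CF_{ab|a'b'}=CF_{ab'|a'b}\qquad\text{for all distinct $a,a'\in A$ and distinct $b,b'\in B$.}
\end{equation}
\end{lemma}

\begin{proof}
A split satisfies \eqref{eq:split} by (a). Suppose that $A|B$ is not a split, and let $\T_A$ and $\T_B$ be the smallest subtrees of $\T$ containing $A$ and $B$. They intersect, since otherwise an edge on the path between them would induce $A|B$.

If they share an edge, then both sides of that edge contain taxa of $A$ and of $B$. It therefore separates some $a,b$ from some $a',b'$, and \eqref{eq:split} fails by (a).

If they share no edge, let $w$ be a common node. It is not a leaf, so each of $\T_A,\T_B$ has at least two edges at $w$. Thus $w$ has degree at least four and comes from a cycle. An edge at $w$ lies in $\T_A$ exactly when its branch meets $A$, and likewise for $B$. Hence each nonempty block of the cycle is contained in $A$ or in $B$, with at least two in each. We can therefore choose $a,a'\in A$ and $b,b'\in B$ from four different blocks, one of them the hybrid block. By (b) these taxa have the $BC$ property, so \eqref{eq:split} fails.
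\end{proof}

\begin{theorem}[Ba\~nos \cite{B}]\label{thm:main}
Under the NMSC model on a metric rooted level-1 network $\Np$ with generic parameters, the orderings of the quartet concordance factors determine $\Nt$. That is, they determine the semidirected topology of $\Nm$ with its 2- and 3-cycles contracted and the directions in its 4-cycles forgotten, including the directions of the hybrid edges in every cycle of size at least 5.
\end{theorem}

\begin{proof}
Take parameters for which Proposition~\ref{prop:generic} holds. We construct $\Nt$ from the orderings alone.

Lemma~\ref{lem:split} gives the splits of $\T$ other than those cutting off a single leaf, which are always present. A tree with leaf set $X$ and no node of degree two is determined by its splits \cite[Theorem~3.1.4]{SS}. So we know $\T$.

Consider a node of $\T$ of degree $k\ge4$. It comes from a cycle $C$, with hybrid node $v$, say. Form a set $R$ by choosing one taxon from each of the $k$ branches, that is, from each nonempty block of $C$. We apply Proposition~\ref{prop:generic}(b) to the four-element subsets of $R$.

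If $k=4$, then $R$ meets the hybrid block. The smallest concordance factor of $R$ tells us which pairs of blocks are opposite, and this is the circular order.

If $k\ge5$, let $h$ be the element of $R$ in the hybrid block. The four-element subsets of $R$ with the $BC$ property are those containing $h$. Since $k\ge5$, their intersection is $\{h\}$, so we know $h$. For distinct $x,y,z\in R\setminus\{h\}$, the taxon $y$ is attached between $x$ and $z$ on the path $C-v$ exactly when $CF_{hy|xz}$ is the smallest entry of $CF_{hxyz}$. Two taxa are consecutive along this path exactly when no third lies between them. We thus know the order of $R\setminus\{h\}$ along the path, up to reversal, and placing $h$ between its two ends gives the circular order.

By Lemma~\ref{lem:tree}(iii), these data determine $\Nt$.
\end{proof}

\section{Further remarks}\label{sec:further}

The reconstruction is correct at every parameter point that satisfies none of the equations~\eqref{eq:bad}. Some exceptional set is unavoidable: \cite{B} gives a four-taxon network with a 3-cycle and another with a 4-cycle that, suitably labeled, have the same concordance factors.

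Some authors allow hybrid edges of length zero, to model instantaneous gene flow. The lengths $\lambda(f)$ and $\ell_{xy}$ in Lemmas~\ref{lem:cut} and~\ref{lem:cycle} involve no hybrid edge. The proof therefore applies unchanged when the hybrid edges have any fixed nonnegative lengths and only the other parameters are generic.

\end{document}
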